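# Partial Bridging of Vaccine Efficacy under Weak Overlap: Sharp Conditions for Asymptotic Linearity

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a vaccine tested in large trials is to be used in a population where only a baseline biomarker has been sampled. Luedtke and Gilbert (2017) bound its efficacy there from below by a curve. They prove asymptotic linearity at one point of the curve, provided that the risks, propensities and density ratios are estimated quickly enough. We determine when this conclusion is attainable. Let the risk curves have entropy exponent $\rho<2$, the conditional efficacy have margin exponent $\alpha$, and the density ratios have $q>1$ moments. For samples of comparable size, we construct an estimator that is asymptotically linear, uniformly along the curve, whenever $\rho\le\alpha(q-2)/(q-1)$. No smoothness or estimation rate is required of the ratios or propensities. When the inequality fails, no estimator is root-$n$ consistent at every law in the corresponding Hölder model, even if the ratios are known. We also find the sharp exponent for unequal sample sizes, including when the weights have infinite variance, and give simultaneous lower confidence bands.

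## 1 Introduction

Decisions about a vaccine often concern people unlike those who took part in its efficacy trials. A dengue vaccine studied in children may be offered to adults, whose prior exposure is quite different. Some biomarker values will then be common in the new population and rare in the trials, so the weights that carry trial results to the new setting can be large and irregular.

Luedtke and Gilbert (2017), henceforth LG, derive a lower bound $\phi(\mu)$ on efficacy in the new population, indexed by its marginal unvaccinated risk $\mu$. Their main result, Theorem 3, gives asymptotic linearity at a fixed $\mu$. It assumes rates for products of nuisance errors, including the density ratio error, together with empirical process conditions and a rate for the estimated worst-case allocation of risk. It does not say for which populations these assumptions can be met.

Later work addresses parts of this question.

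- **Thresholded regressions.** Inference under margin conditions has been developed by Luedtke and van der Laan (2016), Kallus (2023), Khandamiryan and Semenova (2026), and Whitehouse et al. (2026). The last paper allows ties by smoothing the threshold. It requires bounded weights, a product rate involving their estimates and, for margin exponent one, a regression error below $n^{-3/8}$ in $L^2$.
- **Linear functionals.** Hirshberg and Wager (2021) remove all rate conditions on the weights. A finite second moment suffices when the regression class has a finite uniform entropy integral. Gu et al. (2026) extend balancing to black-box learners, and Dorn (2025) gives overlap and smoothness conditions for average treatment effects.
- **Prediction.** Audibert and Tsybakov (2007) give classification rates without a lower bound on the design density. Kpotufe and Martinet (2021) and Ma et al. (2023) give prediction rates under covariate shift.

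To our knowledge, the overlap needed for root-$n$ inference on a thresholded functional such as $\phi$ has not been determined. We find that the answer differs from that for linear functionals. Under LG's margin condition and with comparable sample sizes, a second moment is insufficient at every finite level of Hölder smoothness. For a scalar biomarker and risk curves with two bounded derivatives, the required number of moments is exactly three. With bounded weights our estimator allows every $\rho<1$, whereas the usual regression rate $n^{-1/(2+\rho)}$ beats $n^{-3/8}$ only for $\rho<2/3$.

**Organization of article.** Section 2 defines the bound and Section 3 its first-order expansion. Section 4 presents the estimator and the main theorem. Section 5 shows that the theorem is sharp, and Section 6 discusses its limits. Appendix A treats other initial estimators. The proofs are in Appendix B.

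## 2 Problem setup

### 2.1 Notation and standing assumptions

Trial $s=1,\dots,S$ supplies $n_s$ independent copies of $(W,A,Y)\sim P_s$. The biomarker $W$ lies in a standard Borel space, $A\in\{0,1\}$ indicates vaccination, and $Y\in[0,1]$. The new population supplies $n_\star$ independent copies of $W\sim P_\star$. The samples are independent. Set
$$N=\min_{1\le s\le S}n_s,\qquad n=\min(N,n_\star).$$
The laws are fixed and $n\to\infty$. We write $Pf=\int f\,dP$, use $Q_s,Q_\star$ for empirical measures, and let the constant $C$ change between appearances.

For an arm $j=(s,a)$, let $m_j(w)=\mathbb E_s[Y\mid A=a,W=w]$, and put $m=(m_j)$. The user specifies bounded functions $\ell_s,u_s$ of $w$, convex weights $v_0(w),\dots,v_S(w)$, and pseudo-trial risks $\bar m_a(w)\in[0,1]$. For $x\in[0,1]^{2S}$, suppressing $w$, define
$$\lambda(x)=\ell_0+\sum_s\ell_sx_{s0},\qquad \upsilon(x)=u_0+\sum_su_sx_{s0},$$
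$$D_a(x)=v_0\bar m_a+\sum_sv_sx_{sa},\qquad \mathrm{VE}(x)=1-D_1(x)/D_0(x).$$
LG's bridging assumptions say that, in the new population, conditional unvaccinated risk lies between $\lambda(m)$ and $\upsilon(m)$, and conditional efficacy is at least $V=\mathrm{VE}(m)$.

We assume that, $P_\star$-almost surely and for a known $c>0$,
$$\lambda(m)\ge0,\qquad \Delta:=\upsilon(m)-\lambda(m)\ge c,\qquad D_0(m)\ge c.$$
The last condition strengthens LG's assumption that $V$ is bounded. In $\mathrm{VE}(x)$ we replace $1/D_0$ by a $C^2$ function of $D_0\in[0,1]$ that agrees with it on $[c,1]$. This does not change the target.

Let $\chi_j(w)$ indicate that one of $\ell_s(w),u_s(w),v_s(w)$ is nonzero. We assume that $\chi_jP_\star$ is dominated by $P_s(W\in\cdot\,,A=a)$, and let $r_j$ be its density multiplied by $1\{A=a\}$. Thus $r_j$ is the density ratio divided by the propensity, and
$$P_s[r_jg(W)]=P_\star[\chi_jg]\quad\text{for bounded }g.\tag{1}$$

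### 2.2 Partial bridging formula

For $b\in[0,1]$, put
$$F^\Omega(b,x)=\lambda(x)+b\{\upsilon(x)-\lambda(x)\},\qquad F^\Gamma(b,x)=F^\Omega(b,x)\,\mathrm{VE}(x).$$
Both functions are affine in $b$ and have uniformly bounded derivatives up to order two in $x$. Write $\partial_j=\partial/\partial x_j$. For an allocation $\beta(w)\in[0,1]$, let
$$\Omega(\beta)=P_\star F^\Omega(\beta,m),\qquad\Gamma(\beta)=P_\star F^\Gamma(\beta,m).$$

Set $\omega_-=\Omega(0)$, $\omega_+=\Omega(1)$ and $d\nu=\Delta\,dP_\star$. For $\mu\in(\omega_-,\omega_+)$, a *threshold* is a number $\theta$ with
$$\nu(V<\theta)\le\mu-\omega_-\le\nu(V\le\theta).\tag{2}$$
The worst-case allocation is $\beta_\mu=1\{V<\theta\}+\eta1\{V=\theta\}$, where $\eta\in[0,1]$ is the smallest value giving $\Omega(\beta_\mu)=\mu$. Put $\beta_\mu\equiv0$ for $\mu\le\omega_-$ and $\beta_\mu\equiv1$ for $\mu\ge\omega_+$. The target is
$$\phi(\mu)=\Gamma(\beta_\mu)/\Omega(\beta_\mu).$$
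By LG's Lemma 1, it bounds marginal efficacy from below when the bridging assumptions hold and $\mu$ is the true marginal unvaccinated risk.

## 3 First-order expansion of the curve

Fix a compact set $\mathcal U\subset(0,1]\setminus\{\omega_-,\omega_+\}$, and let $\mathcal U_0=\mathcal U\cap(\omega_-,\omega_+)$.

**A1) Margin.** Each $\mu\in\mathcal U_0$ has a unique threshold $\theta_\mu$. For some $\alpha>0$,
$$P_\star\{0<|V-\theta_\mu|\le t\}\le Ct^\alpha\qquad(t>0,\ \mu\in\mathcal U_0).$$

For $\mathcal U=\{\mu\}$, each of LG's alternative conditions C1, C1′ and C1″ implies A1 with $\alpha=1$. Unlike C1, our condition allows the density of $V$ to vanish at the threshold. It also allows a *tie*, meaning $P_\star(V=\theta_\mu)>0$.

**A2) Overlap.** For some $q\in(1,\infty)$, $P_sr_j^q<\infty$ for every arm. We write $q'=q/(q-1)$.

To measure the complexity of the risk curves, fix a dictionary $f_1,f_2,\dots$ of measurable $[0,1]$-valued functions of $w$. We require it to include the indicators of a countable algebra generating the Borel sets. Define
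$$H_f(t)=\inf\{\log(i+1):\|f-f_i\|_\infty\le t\}.$$

**A3) Complexity.** For some $\rho\in(0,2)$, $H_{m_j}(t)\le Ct^{-\rho}$ for every arm and every $t\in(0,1]$.

**Remark 1.** A Hölder ball of smoothness $\sigma$ on $[0,1]^d$ has sup-norm entropy $O(t^{-d/\sigma})$ (Kolmogorov and Tikhomirov, 1959). Listing its nets at radii $1,1/2,1/4,\dots$ gives A3 with $\rho=d/\sigma$ when $\sigma>d/2$. Interleaving countably many lists changes each $H_f$ by at most an additive constant. One dictionary therefore serves all radii and any countable set of smoothness levels. □

For $\mu\in\mathcal U\setminus\mathcal U_0$, set $\theta_\mu=\phi(\mu)$. For $\Pi\in\{\Omega,\Gamma\}$, define
$$Z^\Pi(\beta)=(Q_\star-P_\star)F^\Pi(\beta,m)+\sum_{j=(s,a)}Q_s\big[r_j\,\partial_jF^\Pi(\beta,m)(Y-m_j)\big].$$
The first-order term is
$$L_n(\mu)=\frac{Z^\Gamma(\beta_\mu)-\theta_\mu Z^\Omega(\beta_\mu)}{\Omega(\beta_\mu)}=:\sum_{s\in\{\star,1,\dots,S\}}(Q_s-P_s)\nabla\Phi_{s,\mu},$$
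where each $\nabla\Phi_{s,\mu}$ has mean zero. Under LG's conditions, these are the gradients in their Theorem 2. (The chain rule gives $1-V$ where their displayed $D_{\mathrm{VE},s}$ has $V$.)

## 4 Estimation

### 4.1 Estimator

Define the function classes
$$\mathcal F_l=\{f:H_f(t)\le l\,t^{-2+1/l}\text{ for }0<t\le1\},\qquad\mathcal F=\bigcup_{l\ge1}2^{-l}\mathcal F_l.$$
Split each sample into two halves. Steps 1 and 2 use the first halves. In Steps 3 to 6, $Q_s$ and $Q_\star$ refer to the second halves.

1. **Fit each risk curve at each accuracy.** For arm $j=(s,a)$ and $t\in(0,1]$, sum over trial $s$ to form
$$G_{il}=\frac t2\sum 1\{A=a,\ |f_i-f_l|>4t\}\operatorname{sgn}(f_i-f_l)\Big(Y-\frac{f_i+f_l}{2}\Big).$$
With $\pi_i=2\log(i+1)$, select the first $f_i$ minimizing $\pi_i+\sup_l(G_{li}-\pi_l)$. Call this function $g_k$ when $t=t_k:=2^{-k}$, for $0\le k\le\lceil\log_2n_s\rceil$.

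2. **Combine the fits.** Set $\tilde g_0=g_0$. Let $\tilde g_k(w)$ be the point nearest to $g_k(w)$ within distance $15t_k$ of $\tilde g_{k-1}(w)$. The last $\tilde g_k$ is $\hat m_j$.

3. **Form candidate allocations.** Let $\hat V=\mathrm{VE}(\hat m)$. For a bandwidth $h>0$, put
$$b_\tau=\int_0^11\{\hat V+hz<\tau\}\,dz,\qquad\tau\in\mathbb R.$$

4. **Choose weights.** Let $\mathcal K_j$ consist of $\chi_j$ and all the functions $\partial_jF^\Pi(b_\tau,\hat m)$. Let
$$\mathcal R_j=\big\{g=\chi_j(a_1f-a_2\hat m_j):f\in\mathcal F,\ a_1,a_2\in[0,1],\ Q_\star g^2<2n^{-1/2}\big\}.$$
Among vectors $z$ of participant weights that vanish outside arm $j$, let $\hat r_j$ minimize
$$Q_sz^2/n_s+I_j(z)^2,\qquad I_j(z)=\sup_{k\in\mathcal K_j,\,g\in\mathcal R_j}\big|Q_s[zkg]-Q_\star[kg]\big|.$$

5. **Correct the bias.** For $\Pi\in\{\Omega,\Gamma\}$, set
$$\hat\Pi(\beta)=Q_\star F^\Pi(\beta,\hat m)+\sum_jQ_s\big[\hat r_j\,\partial_jF^\Pi(\beta,\hat m)(Y-\hat m_j)\big].$$

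6. **Match the marginal risk.** If $\hat\Omega(0)<\mu<\hat\Omega(1)$, let $\hat\theta_\mu$ be the smallest root of $\hat\Omega(b_\tau)=\mu$, and put $\hat\beta_\mu=b_{\hat\theta_\mu}$. Otherwise put $\hat\beta_\mu\equiv1\{\mu\ge\hat\Omega(1)\}$ and $\hat\theta_\mu=\hat\Gamma(\hat\beta_\mu)/\hat\Omega(\hat\beta_\mu)$.

7. **Average.** Compute $\hat\Gamma(\hat\beta_\mu)/\hat\Omega(\hat\beta_\mu)$, repeat with the halves exchanged, and let $\hat\phi(\mu)$ be the average.

The minimizer in Step 1 exists because $G_{il}$ is bounded and $\pi_i\to\infty$. The objective in Step 4 is strictly convex and coercive. The root in Step 6 exists by continuity.

**Remark 2.** Step 1 is a variant of the disagreement-based regression of Amortila et al. (2024), with a penalized criterion like that of Baraud et al. (2017). Step 2 draws on Lepski's (1991) comparison across scales and on chaining algorithms (Gaillard and Gerchinovitz, 2015). Step 4 adapts the minimax linear weights of Hirshberg and Wager (2021). Smoothing to handle ties follows the idea of Whitehouse et al. (2026). □

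### 4.2 Asymptotic linearity of the estimator

Define
$$\kappa=\min\Big\{\frac{2(1+\alpha)}{2+\rho+\alpha q'},\ \frac2{q'}\Big\}.$$

**Theorem 1.** *Suppose A1, A2 and A3 hold and $n=O(N^\kappa)$. In the single case $q'=2+\rho$, suppose instead that $n=O(N^\kappa/\log^2N)$. Take $h=n^{-1/(2+2\alpha)}/\log n$. Then*
$$\sup_{\mu\in\mathcal U}\big|\hat\phi(\mu)-\phi(\mu)-L_n(\mu)\big|=o_P(n^{-1/2}).\tag{3}$$
*If no $\mu\in\mathcal U_0$ has a tie, (3) also holds with $h=1/n$.*

For a singleton $\mathcal U$, (3) is the conclusion of LG's Theorem 3. None of their conditions C2–C7 on the fitted quantities is assumed. The biomarker laws need not have densities, and the weights may be unbounded and nowhere continuous. The estimator does not use $q$ or $\rho$. With $h=1/n$ it does not use $\alpha$ either.

The sample size condition is automatic when $\kappa\ge1$, that is, when
$$\rho\le\alpha\,\frac{q-2}{q-1}.\tag{4}$$
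Equality is allowed. When (4) fails, the theorem applies if the bridging sample is sufficiently small relative to the trials. For example, $q=2$ and $\alpha=1$ permit $n_\star=O(N^{4/(4+\rho)})$.

**Remark 3.** The range $q<2$ arises naturally. In LG's simulation, $\operatorname{logit}W$ is normal with variance 1 in the first trial and variance 4 in the new population. The density ratio then has a finite $q$th moment only for $q<4/3$. When $q<2$, the trial terms of $L_n$ are $o_P(n^{-1/2})$ under our sample size condition, although their variance may be infinite. □

### 4.3 Constructing a lower confidence band

Attach an independent standard normal multiplier $\xi$ to each observation. In each half, compute
$$\hat Z^\Pi(\beta)=Q_\star\big[\xi\{F^\Pi(\beta,\hat m)-Q_\star F^\Pi(\beta,\hat m)\}\big]+\sum_jQ_s\big[\xi\hat r_j\,\partial_jF^\Pi(\beta,\hat m)(Y-\hat m_j)\big].$$
Let $\hat L(\mu)$ be the average over the halves of $\{\hat Z^\Gamma(\hat\beta_\mu)-\hat\theta_\mu\hat Z^\Omega(\hat\beta_\mu)\}/\hat\Omega(\hat\beta_\mu)$. Let $\hat c$ be the 0.95 quantile of $\sup_{\mathcal U}\hat L$ given the data. Finally, put $\Sigma_n(\mu)=\sum_s(n/n_s)P_s(\nabla\Phi_{s,\mu})^2$, keeping only $s=\star$ if $q<2$.

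**Corollary 2.** *Under the conditions of Theorem 1, if $\liminf_n\inf_{\mathcal U}\Sigma_n>0$, then*
$$\Pr\{\phi(\mu)\ge\hat\phi(\mu)-\hat c\ \text{ for all }\mu\in\mathcal U\}\to0.95.$$

### 4.4 Intuition for the construction

A mean squared error bound allows an estimator to make large errors on a small set, and the new population may put substantial mass on that set. Steps 1 and 2 control errors of every size at once.

**Lemma 3.** *There is a universal constant $C$ such that, for every trial law with $n_s\ge2$ and every $t\in(0,1]$,*
$$\mathbb E\,P_s\{A=a,\ |\hat m_j-m_j|>t\}\le\frac{C\,H_{m_j}(t/40)}{n_st^2}.$$

By Hölder's inequality, errors above $t$ then affect a fraction of the new population of order at most $(Nt^{2+\rho})^{-1/q'}$. A fraction of order at most $t^\alpha$ lies within $t$ of the threshold. These fractions agree at $t=N^{-1/(2+\rho+\alpha q')}$, where misallocation costs $t^{1+\alpha}$. This explains the first entry of $\kappa$. The second comes from errors of constant size on sets that the trials barely visit.

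## 5 Sharpness of the conditions

Take one trial on $[0,1]^d$ with 1:1 randomization, binary outcomes, $v_1\equiv1$ and unvaccinated risk $1/2$. Let the risk bounds be constants $0\le\lambda<\upsilon\le1$, and let $\mu=(\lambda+\upsilon)/2$.

**Theorem 4.** *Fix $\sigma,\alpha>0$ and $q\in(1,\infty)$. Put $\rho=d/\sigma$ and let $\zeta>\kappa$. There is a family of laws, all with the same two biomarker distributions, with the following properties.*

*(i) Each law has Hölder-$\sigma$ risk curves and satisfies A2. It satisfies A1 at $\mu$ without a tie, and also LG's condition C1 if $\alpha=1$.*

*(ii) For every sequence of estimators $\tilde\phi_N$, which may use the true biomarker distributions, some fixed law in the family satisfies*
$$\limsup_{N\to\infty}\Pr\{|\tilde\phi_N-\phi(\mu)|>BN^{-\zeta/2}\}\ge1/2\qquad\text{for every }B<\infty.$$

Since (3) implies root-$n$ consistency, it is unattainable over this family if $n\ge N^\zeta$ for some $\zeta>\kappa$. The failure occurs at a fixed law, so it rules out the same pointwise kind of guarantee that Theorem 1 provides. Taking $\zeta=1$ gives the following characterization.

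**Corollary 5.** *Let all sample sizes be of the same order, and let $\rho=d/\sigma<2$. In the model with Hölder-$\sigma$ risk curves, A1 and A2, the expansion (3) can be guaranteed at every law, for every admissible choice of bridging functions, if and only if (4) holds.*

For $\alpha=1$, the criterion reads
$$\sigma>d\qquad\text{and}\qquad q\ge2+\frac d{\sigma-d}.$$

## 6 Discussion

Within these models, the moments of the weights decide whether first-order inference on the bridging curve is possible. Knowing the weights exactly does not move the threshold.

The results have several limits. The guarantees are uniform in $\mu$ but, like LG's, pointwise in the law, and we do not claim regularity at ties. For unequal samples we determine the exponent $\kappa$ but not the best logarithmic factor. LG's high-level conditions can hold for risk curves outside A3, so their theorem is not formally a special case of ours. Finally, the search in Step 1 is exponentially long. Appendix A states what a faster learner must achieve to replace it.

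# Appendix

## A Conditions for other initial estimators

Let $\hat m$ be any $[0,1]^{2S}$-valued estimator computed from one set of halves. Put
$$e=\max_j\chi_j|\hat m_j-m_j|,\qquad T(t)=P_\star(e>t).$$
Note that $|\hat V-V|\le Ce$. Consider the following conditions, imposed for both choices of halves.

**P1)** $P_\star e^2=o_P(n^{-1/2})$.

**P2)** $h^{1+\alpha}+\int_0^1\min\{t^\alpha,T(t)\}\,dt=o_P(n^{-1/2})$.

**P3)** Either no $\mu\in\mathcal U_0$ has a tie, or $T(\epsilon h)=o_P(1)$ for every $\epsilon>0$.

**Theorem A.1.** *Suppose A1–A3 and P1–P3 hold and $n=O(N^{2/q'})$. Then Steps 3 to 7 yield (3).*

The sample size condition is automatic for $q\ge2$.

As an application, suppose each arm has a biomarker density bounded above and below on $[0,1]^d$, and the risk curves are Hölder with $\sigma>d/2$. Local polynomials have sup-norm error $O_P\{(\log N/N)^{\sigma/(2\sigma+d)}\}=o_P(N^{-1/4})$ (Stone, 1982). With $\alpha=1$, no ties and $h=1/n$, Theorem A.1 then needs only $q=2$. This is consistent with Theorem 4, whose trial density is not bounded below.

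## B Proofs

### B.1 Asymptotic linearity (Theorems 1 and A.1)

We first prove the theorems, using lemmas established afterwards. In Sections B.1 to B.4, $Q_s$, $Q_\star$ and $Z^\Pi$ refer to the second halves. Lemmas B.2 to B.6 assume the conditions of Theorem A.1.

**Proof of Theorem 1.** Since $\kappa\le2/q'$, it suffices to verify P1–P3.

Fix an arm and let $b(w)=\Pr\{|\hat m_j(w)-m_j(w)|>t\}$. Lemma 3 and A3 give
$$P_s[1\{A=a\}b]\le p:=\min\{1,C/(Nt^{2+\rho})\}.$$
By (1) and Hölder's inequality, for every $R>0$,
$$P_\star[\chi_jb]\le Rp+\|r_j1\{r_j>R\}\|_{L^q(P_s)}\,p^{1/q'}.$$
Taking $R=p^{-1/(2q)}$ and summing over arms gives
$$\mathbb E\,T(t)\le\varepsilon(Nt^{2+\rho})\,(Nt^{2+\rho})^{-1/q'},\tag{5}$$
where $\varepsilon$ is bounded and $\varepsilon(y)\to0$ as $y\to\infty$. This vanishing factor is what allows equality in (4).

*Condition P1.* Inequality (5) also holds with $q'$ replaced by $\bar q=\max(q',2)$. Since $1-(2+\rho)/\bar q\ge-\rho/2>-1$, dominated convergence gives
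$$\mathbb EP_\star e^2=\int_0^12t\,\mathbb ET(t)\,dt=o(N^{-1/\bar q})=o(n^{-1/2}).$$

*Condition P2.* Both bandwidths satisfy $h^{1+\alpha}=o(n^{-1/2})$. If $q'>2+\rho$, dominated convergence in (5) gives $\int_0^1\mathbb ET=o(N^{-1/q'})$, which suffices.

Otherwise set $\delta=N^{-1/(2+\rho+\alpha q')}$, so that $\delta^{1+\alpha}=N^{-\kappa/2}$. Substituting $t=\delta z$,
$$\mathbb E\int_0^1\min\{t^\alpha,T(t)\}\,dt\le\delta^{1+\alpha}\int_0^{1/\delta}\min\big\{z^\alpha,\ \varepsilon(\delta^{-\alpha q'}z^{2+\rho})\,z^{-(2+\rho)/q'}\big\}\,dz.$$
The last integral is $o(1)$ when $q'<2+\rho$, by dominated convergence. It is $o(\log N)$ when $q'=2+\rho$. In both cases P2 follows.

*Condition P3.* Only the first bandwidth needs checking. With $\delta$ defined as above, in every case $n\le C\delta^{-2(1+\alpha)}$. Hence $h\ge\delta/(C\log N)$ and $Nh^{2+\rho}\to\infty$. Now apply (5). ∎

**Proof of Theorem A.1.** Lemmas B.2 and B.4 give
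$$\sup_\tau|\hat\Pi(b_\tau)-\Pi(b_\tau)|=O_P(n^{-1/2}).$$
The family $b_\tau$ includes the constants 0 and 1, and $\mathcal U$ is bounded away from $\omega_\pm$. With probability tending to one, therefore, $\hat\beta_\mu=\beta_\mu$ on $\mathcal U\setminus\mathcal U_0$ and $\hat\Omega(\hat\beta_\mu)=\mu$ on $\mathcal U_0$. In particular,
$$\epsilon_n:=\sup_{\mathcal U_0}|\Omega(\hat\beta_\mu)-\mu|=O_P(n^{-1/2}).\tag{6}$$

On $\mathcal U\setminus\mathcal U_0$, the expansion follows from Lemma B.4 and the delta method for a ratio. On $\mathcal U_0$,
$$\hat\Gamma(\hat\beta_\mu)-\Gamma(\beta_\mu)=(\hat\Gamma-\Gamma)(\hat\beta_\mu)-\theta_\mu(\hat\Omega-\Omega)(\hat\beta_\mu)+R_\mu,$$
where
$$R_\mu=\nu\big[(\hat\beta_\mu-\beta_\mu)(V-\theta_\mu)\big].$$

Each of the following replacements costs $o_P(n^{-1/2})$, uniformly in $\mu$. Lemma B.6 removes $R_\mu$. Lemma B.4 replaces $(\hat\Pi-\Pi)(\hat\beta_\mu)$ by $Z^\Pi(\hat\beta_\mu)$. Since $F^\Pi$ is affine in the allocation and $\nu\ge cP_\star$, Lemmas B.2 and B.5 replace this by $Z^\Pi(\beta_\mu)$.

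Dividing by $\mu$ gives the expansion for one half. The average of the two half-sample linear terms equals $L_n$ up to a uniform $O_P(1/n)$ term caused by odd sample sizes. ∎

### B.2 Empirical process bounds

Call a class $\mathcal G$ *small* if its members are uniformly bounded and its $L^2(R)$ entropy at radius $t$ is at most $\bar H(t)$ for every probability measure $R$, where $\int_0^1\bar H^{1/2}<\infty$. The class may depend on $n$ and on the first halves, but these bounds may not. Sums and products of small classes are small.

A pointwise ordered family of $[0,1]$-valued functions is small, because $R(b-b')^2\le|Rb-Rb'|$. This covers $\{b_\tau\}$ and $\{\beta_\mu:\mu\in\mathcal U\}$.

The class $\mathcal F$ is also small. The square root of its sup-norm entropy is at most
$$\sum_{l:\,2^lt<1}l^{1/2}(2^lt)^{-1+1/(2l)},$$
whose integral is $\sum_l2^{1-l}l^{3/2}<\infty$. Our classes are built from sup-norm separable classes and measurably parametrized finite-dimensional families, so the usual measurability conditions hold.

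**Lemma B.1.** *Let $Q$ be the empirical measure of $M\to\infty$ draws from $P$. Let $\mathcal G$ be small and let $\psi$ be a fixed function.*

*(a) $\mathbb E\sup_{\mathcal G}|(Q-P)\psi g|\le C\|\psi\|_2M^{-1/2}$.*

*(b) If $\psi\in L^2$ and $\sup_{\mathcal G}P\psi^2g^2\to0$, this expectation is $o(M^{-1/2})$.*

*(c) If $\psi\in L^q$ with $1<q<2$, it is $o(M^{-1/q'})$.*

**Proof.** Let $J$ be the uniform entropy integral of $\psi\mathcal G$ relative to the envelope $E=C|\psi|$. Changing measure from $R$ to a multiple of $\psi^2R$ bounds $J$ in terms of $\bar H$ alone. Part (a) is then Theorem 2.14.1 of van der Vaart and Wellner (1996).

Theorem 5.2 of Chernozhukov et al. (2014) states that, if $\sup_{\mathcal G}\|\psi g\|_2\le\delta\|E\|_2$ with $0<\delta\le1$, then $M^{1/2}$ times the expectation is at most
$$CJ(\delta)\|E\|_2+CJ(\delta)^2\delta^{-2}M^{-1/2}\Big\|\max_{i\le M}E_i\Big\|_2.$$
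The last norm is $o(M^{1/2})$ for $E\in L^2$. Letting $M\to\infty$ and then $\delta\to0$ proves (b).

For (c), truncate $\psi$ at $B=M^{1/q}$. Part (a) bounds the expectation by
$$CM^{-1/2}\big(P\psi^21\{|\psi|\le B\}\big)^{1/2}+2P|\psi|1\{|\psi|>B\}.$$
By dominated convergence, the two integrals are $o(B^{2-q})$ and $o(B^{1-q})$. ∎

**Lemma B.2.** *Let $\mathcal G$ be a small class of functions of $w$. Let $X$ be one of $1$, $Y-m_j$, $\xi$ and $\xi(Y-m_j)$. Then*
$$\sup_{\mathcal G}|(Q_s-P_s)[r_jXg]|=O_P(n^{-1/2}).$$
*The supremum is $o_P(n^{-1/2})$ over any random subclass on which $\sup P_\star g^2=o_P(1)$. The same statements hold for $(Q_\star-P_\star)[Xg]$ with $X\in\{1,\xi\}$.*

**Proof.** Condition on the first halves. If $q<2$, both trial statements follow from Lemma B.1(c) and $N^{-1/q'}=O(n^{-1/2})$.

If $q\ge2$, the first statement is Lemma B.1(a). For the second, choose $\delta_n\to0$ so slowly that the subclass lies in $\{P_\star g^2\le\delta_n\}$ with probability tending to one. On that set, (1) gives
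$$P_s[r_j^2X^2g^2]\le B\delta_n+CP_s[r_j^21\{r_j>B\}]$$
for every $B$. Hence Lemma B.1(b) applies. The statements for $Q_\star$ follow from (a) and (b) in the same way. ∎

### B.3 The weights and the bias correction

**Lemma B.3.** $(n/n_s)\,Q_s(\hat r_j-r_j)^2+nI_j(\hat r_j)^2=o_P(1)$.

**Proof.** Drop the subscript $j$ and put $c_n=n/n_s\le1$. Without its constraint on $Q_\star g^2$, the class $\mathcal R$ is small. Lemma B.1(a), applied to its squares, gives $\sup_{\mathcal R}P_\star g^2=o_P(1)$. By (1) and Lemma B.2, $I(r)=o_P(n^{-1/2})$. Optimality of $\hat r$ therefore gives
$$c_nQ_s\hat r^2+nI(\hat r)^2\le c_nQ_sr^2+o_P(1).\tag{7}$$
It suffices to argue along subsequences on which $c_n$ converges.

*Case 1: $c_n\to0$.* The right side of (7) is $o_P(1)$. For $q\ge2$, this is the law of large numbers. For $q<2$, the Marcinkiewicz–Zygmund law gives $Q_sr^2=o_P(n_s^{2/q-1})$, and $c_nn_s^{2/q-1}=nn_s^{-2/q'}=O(1)$. The claim follows.

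*Case 2: the limit is positive.* The sample size condition forces $q\ge2$. By (7), $Q_s\hat r^2=O_P(1)$ and $I(\hat r)=O_P(n^{-1/2})$. Each $f\in\mathcal F$ satisfies $n^{-1/4}\chi f\in\mathcal R$, so
$$Q_s[\hat r\chi f]=Q_\star[\chi f]+O_P(n^{-1/4})\to P_s[r\chi f]$$
in probability. This extends to the linear span of $\mathcal F$, which contains the dictionary.

Functions $1\{A=a\}\chi f$ with $f$ in this span approximate $r$ in $L^2(P_s)$. The Cauchy–Schwarz inequality therefore gives $Q_s[\hat rr]\to P_sr^2$. By (7), the quantity in the lemma is at most
$$2c_n(Q_sr^2-Q_s[\hat rr])+o_P(1)=o_P(1).\qquad∎$$

**Lemma B.4.** *For $\Pi\in\{\Omega,\Gamma\}$,*
$$\sup_\tau|\hat\Pi(b_\tau)-\Pi(b_\tau)-Z^\Pi(b_\tau)|=o_P(n^{-1/2}).$$

**Proof.** Write $\hat k_j=\partial_jF^\Pi(b_\tau,\hat m)$ and $k_j=\partial_jF^\Pi(b_\tau,m)$. The difference is the sum of four terms:
$$\begin{aligned}
\text{Term 1}&=Q_\star\Big[F^\Pi(b_\tau,\hat m)+\sum_j\hat k_j(m_j-\hat m_j)-F^\Pi(b_\tau,m)\Big],\\
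\text{Term 2}&=\sum_j\big\{Q_s[\hat r_j\hat k_j(m_j-\hat m_j)]-Q_\star[\hat k_j(m_j-\hat m_j)]\big\},\\
\text{Term 3}&=\sum_jQ_s[(\hat r_j-r_j)\hat k_j(Y-m_j)],\\
\text{Term 4}&=\sum_jQ_s[r_j(\hat k_j-k_j)(Y-m_j)].
\end{aligned}$$

Taylor's theorem bounds Term 1 by $CQ_\star e^2$. This is $o_P(n^{-1/2})$ by P1 and the conditional Markov inequality.

By A3, every $m_j$ belongs to some fixed $\mathcal F_l$. With probability tending to one, $2^{-l}\chi_j(m_j-\hat m_j)\in\mathcal R_j$. Since $\hat k_j=\chi_j\hat k_j$, Term 2 is then bounded by $2^l\sum_jI_j(\hat r_j)$. Lemma B.3 applies.

For Term 3, condition on the first halves and on all biomarkers and treatments. This fixes the weights and leaves the residuals within each arm independent, bounded and centered. The function $\hat k_j$ is affine in $b_\tau$ with bounded coefficients, and $b_\tau$ is a mixture of indicators $1\{\hat V<t\}$. Order the participants by $\hat V$ and apply Doob's inequality to the partial sums. The conditional second moment of the supremum is at most
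$$C\sum_jQ_s(\hat r_j-r_j)^2/n_s=o_P(1/n).$$

Term 4 has mean zero and $|\hat k_j-k_j|\le Ce$, so Lemma B.2 applies. ∎

### B.4 The estimated allocation

The next two lemmas use (6), which depends only on Lemmas B.2 and B.4.

**Lemma B.5.** $\sup_{\mathcal U_0}\{|\hat\theta_\mu-\theta_\mu|+\nu|\hat\beta_\mu-\beta_\mu|\}=o_P(1)$.

**Proof.** By passing to almost surely convergent subsequences, we may argue deterministically. Thus assume $\epsilon_n\to0$ and $e\to0$ in $\nu$-measure. If there are ties, P3 lets us also assume $e/h\to0$ in $\nu$-measure. By compactness, it suffices to consider sequences $\mu_n\to\mu\in\mathcal U_0$. Write $\tau_n=\hat\theta_{\mu_n}$.

Uniqueness of the threshold gives, for every $t>0$,
$$\nu(V\le\theta_\mu-t)<\mu-\omega_-<\nu(V<\theta_\mu+t).$$
Hence $\theta_{\mu_n}\to\theta_\mu$. Also $\nu b_{\tau_n}\to\mu-\omega_-$, $h\to0$, and $\hat V\to V$ in measure. The same inequalities therefore force $\tau_n\to\theta_\mu$.

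It follows that $b_{\tau_n}\to\beta_\mu$ in measure on $\{V\ne\theta_\mu\}$. On $\{V=\theta_\mu\}$, the function $b_{\tau_n}$ is within $Ce/h$ of a constant. If this set has positive mass, convergence of $\nu b_{\tau_n}$ forces that constant to tend to $\eta$. Thus $\nu|b_{\tau_n}-\beta_\mu|\to0$.

Finally, $\beta_\mu$ increases with $\mu$, so $\nu|\beta_{\mu_n}-\beta_\mu|=|\mu_n-\mu|\to0$. ∎

**Lemma B.6.** $\sup_{\mathcal U_0}|R_\mu|=o_P(n^{-1/2})$.

**Proof.** Let $\bar\nu$ be the product of $\nu$ and the uniform law of $z\in[0,1]$. Put $\tilde V=\hat V+hz$ and $\tilde e=|\tilde V-V|\le Ce+h$. Define
$$M(t)=\min\{t^\alpha,\bar\nu(\tilde e\ge t)\},\qquad\mathcal J=\int_0^\infty M(t)\,dt.$$
Splitting the integral at $2h$ and using P2 gives $\mathcal J=o_P(n^{-1/2})$. Moreover,
$$tM(t)\le2^{1+\alpha}\int_{t/2}^tM.\tag{8}$$

Fix $\mu$, and write $\theta=\theta_\mu$, $\tau=\hat\theta_\mu$ and $y=|\tau-\theta|$. Then $R_\mu=\int_{\mathcal E}|V-\theta|\,d\bar\nu$, where
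$$\mathcal E=\{\tilde V<\tau,\ V>\theta\}\cup\{\tilde V\ge\tau,\ V<\theta\}.$$
On $\mathcal E$ we have $0<|V-\theta|\le y+\tilde e$.

*The part where $\tilde e\ge y$.* Here $|V-\theta|\le2\tilde e$. Divide this part into the shells $2t<|V-\theta|\le4t$, with $t\in2^{\mathbb Z}$. On each shell $\tilde e>t$, so A1 bounds its mass by $CM(t)$. By (8), the total contribution is at most $C\mathcal J$.

*The part where $\tilde e<y$.* Here $0<|V-\theta|<2y$, so the mass is at most $Cy^\alpha$. We claim that it is also at most $\epsilon_n+\bar\nu(\tilde e\ge y)$.

If $\tau>\theta$, then $\{\tilde V\ge\tau,V\le\theta\}\subset\{\tilde e\ge y\}$, so only the first set in $\mathcal E$ contributes. By (2) and (6),
$$\begin{aligned}\bar\nu(\tilde V<\tau,V>\theta)&=\bar\nu(\tilde V<\tau)-\nu(V\le\theta)+\bar\nu(\tilde V\ge\tau,V\le\theta)\\&\le\epsilon_n+\bar\nu(\tilde e\ge y).\end{aligned}$$
If $\tau<\theta$, only the second set contributes. Its mass is
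$$\nu(V<\theta)-\bar\nu(\tilde V<\tau)+\bar\nu(\tilde V<\tau,V\ge\theta),$$
which obeys the same bound. This proves the claim, so this part contributes at most $CyM(y)+2y\epsilon_n$.

Using (8) again,
$$0\le R_\mu\le C\mathcal J+2\epsilon_n|\hat\theta_\mu-\theta_\mu|,$$
with $C$ independent of $\mu$. Apply (6) and Lemma B.5. ∎

### B.5 Error tails (Lemma 3)

**Proof.** Let $M$ be the size of the half-sample. Fix $t$, and let $i$ be the first index with $\|f_i-m_j\|_\infty\le t$, so that $\pi_i=2H_{m_j}(t)$. If there is no such index, (9) below is trivial. Put
$$p_l=P_s\{A=a,\ |f_i-f_l|>4t\}.$$

Write $G_{il}=(t/2)\sum X$, with summands as in Step 1. Where $|f_i-f_l|>4t$,
$$\operatorname{sgn}(f_i-f_l)\Big(m_j-\frac{f_i+f_l}2\Big)\ge\frac{|f_i-f_l|}2-t\ge t.$$
Thus $\mathbb EX\ge tp_l$, $\mathbb EX^2\le p_l$ and $|X|\le1$. Since $\exp(z)\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E\exp(-G_{il})\le\exp(-Mt^2p_l/4).$$
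Because $\sum_l\exp(-\pi_l)<1$, with probability at least $1-\exp(-x)$ we have
$$G_{il}\ge Mt^2p_l/4-\pi_l-x\qquad\text{for all }l.$$

On this event, antisymmetry of $G$ bounds the criterion at $i$ by $\pi_i+x$. The criterion at the selected index $\hat\imath$ is at least
$$\pi_{\hat\imath}+G_{i\hat\imath}-\pi_i\ge Mt^2p_{\hat\imath}/4-x-\pi_i.$$
Hence $p_{\hat\imath}\le8(x+\pi_i)/(Mt^2)$. Integrating this tail bound gives
$$\mathbb E\,P_s\{A=a,\ |f_{\hat\imath}-m_j|>5t\}\le\frac{8\{1+2H_{m_j}(t)\}}{Mt^2}.\tag{9}$$

Now suppose $|g_l(w)-m_j(w)|\le5t_l$ for every $l\le k$. Then $|g_l(w)-g_{l-1}(w)|\le15t_l$, so Step 2 gives $\tilde g_k(w)=g_k(w)$. Later updates move this value by at most $15t_k$ in total. Therefore $|\hat m_j(w)-m_j(w)|\le20t_k$. Summing (9) over $l\le k$ gives
$$\mathbb E\,P_s\{A=a,\ |\hat m_j-m_j|>20t_k\}\le CH_{m_j}(t_k)/(Mt_k^2).$$

Given $t\in(0,1]$, choose $k$ with $20t_k\le t<40t_k$. If $k\le\lceil\log_2n_s\rceil$, the last display proves the lemma. Otherwise $t<20/n_s$, and the asserted bound exceeds one for a large universal $C$. ∎

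### B.6 The confidence band (Corollary 2)

**Proof.** Put $L^\xi(\mu)=\sum_sQ_s[\xi\nabla\Phi_{s,\mu}]$. We first show that $\sup_{\mathcal U}|\hat L-L^\xi|=o_P(n^{-1/2})$.

Conditionally on all the data, the argument for Term 3 in Lemma B.4 replaces $\hat r_j$ by $r_j$. Lemma B.2, with P1 and Lemma B.5, then replaces $(\hat m,\hat\beta_\mu)$ by $(m,\beta_\mu)$. The centering constants, $\hat\theta_\mu$ and $\hat\Omega(\hat\beta_\mu)$ are uniformly consistent, and they multiply terms of order $O_P(n^{-1/2})$. This proves the claim.

Pass to a subsequence on which every $n/n_s$ converges. The class $\{\nabla\Phi_{\star,\mu}\}$ is Donsker by its uniform entropy bound. So are the trial classes if $q\ge2$. If $q<2$, their contributions to both $L_n$ and $L^\xi$ are $o_P(n^{-1/2})$ by Lemma B.1(c).

Hence $n^{1/2}L_n$ converges in $\ell^\infty(\mathcal U)$ to a tight centered Gaussian process $\mathbb G$. By the conditional multiplier central limit theorem (van der Vaart and Wellner, 1996, Theorem 2.9.6), $n^{1/2}L^\xi$ has the same limit given the data, in probability.

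The variances of $\mathbb G$ are bounded away from zero, so $\sup\mathbb G$ has no atoms (Chernozhukov et al., 2015, Theorem 3, applied to finite subsets). Together with (3), this gives $\Pr\{\sup_{\mathcal U}(\hat\phi-\phi)\le\hat c\}\to0.95$. ∎

### B.7 Sharpness (Theorem 4)

We use priors with matching moments, following Lepski et al. (1999). Placing a sequence of such problems inside one law follows the approach to individual lower bounds of Antos et al. (2000).

**Proof.** *Parameters.* The infimum of $(1+\alpha_1)/(2+\rho+\alpha_1q')$ over $\alpha_1\ge\alpha$ is $\kappa/2$. We can therefore choose $\alpha_1\ge\alpha$ and $0<\epsilon<\min(1/2,\rho,\alpha_1q')$ such that
$$\frac{1+\alpha_1}{2+\rho+\alpha_1q'-3\epsilon}<\frac\zeta2.\tag{10}$$
Fix an even integer $K>2\rho/\epsilon$. For $k\ge k_0$, with $k_0$ sufficiently large, set
$$\delta_k=2^{-k^2},\qquad J_k=\lceil\delta_k^{-\rho+\epsilon}\rceil,\qquad N_k=\lfloor\delta_k^{-(2+\rho+\alpha_1q'-3\epsilon)}\rfloor.$$

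*Biomarker distributions.* Inside $[2^{-k-1},2^{-k}]^d$, place $2J_k$ cubes of side $\delta_k^{1/\sigma}$ with disjoint interiors. They fit because $2^{kd}\delta_k^\epsilon\to0$. Group them into $J_k$ pairs, called cells, which together form block $k$. Give each cube local coordinates $y\in[-1/2,1/2]^d$, and call $[-1/4,1/4]^d$ its core.

Spread target mass $\delta_k^{\alpha_1}$ and trial mass $\delta_k^{\alpha_1q'-\epsilon}$ uniformly over the cores of block $k$. Put the remaining mass of both laws on $\{w_1\ge3/4\}$, with density proportional to $|w_1-7/8|^{\alpha-1}$. The density ratio is constant there. Block $k$ contributes $\delta_k^{\epsilon(q-1)}$ to its $q$th moment, so A2 holds.

*Risk curves.* Choose a smooth $V_0$ with values in $[1/4,3/4]$ that equals $1/2$ for $w_1\le5/8$ and $1/2+(w_1-7/8)$ for $w_1\ge3/4$. Let $\psi$ be a smooth $[0,1]$-valued function that equals one on the core and has compact support inside the cube.

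Each cell has a parameter $\gamma\in\{i-1/2:0\le i\le K\}$. Obtain $V$ by adding
$$\pm\delta_k\psi(y)(\gamma+y_1)$$
to $V_0$, with opposite signs on the cell's two cubes. Let the vaccinated risk be $(1-V)/2$. The added functions have disjoint supports and amplitudes of order $(\text{side length})^\sigma$. Thus $V$ is Hölder-$\sigma$, and it lies in $[1/4,3/4]$.

Under $P_\star$, the law of $V-1/2$ is symmetric. The region $w_1\ge3/4$ contributes a density proportional to $|t|^{\alpha-1}$ near zero. Block $k$ contributes a density at most $2\delta_k^{\alpha_1-1}$, supported on $\delta_k/4\le|t|\le K\delta_k$. These ranges are disjoint. The total density near zero therefore lies between two positive multiples of $|t|^{\alpha-1}$. This proves (i), with $\theta_\mu=1/2$.

By symmetry,
$$\phi(\mu)=\frac12-\frac{\upsilon-\lambda}{2\mu}P_\star|V-1/2|.\tag{11}$$
The contribution of block $k$ to $P_\star|V-1/2|$ is $\delta_k^{1+\alpha_1}$ times the average of $|\gamma|$ over its cells.

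*Priors.* For $z\in\{0,1\}$, let $\Lambda_z$ put mass $2^{1-K}\binom Ki$ at $i-1/2$ for each $i\equiv z\pmod 2$. The $K$th finite difference annihilates polynomials of degree below $K$, so $\Lambda_0$ and $\Lambda_1$ share their first $K-1$ moments. Only the point $i=0$ is negative, so their first absolute moments differ by $2^{1-K}$.

Draw independent fair bits $z_k$. Given these, draw the parameters in block $k$ independently from $\Lambda_{z_k}$.

*The bit $z_k$ cannot be learned from $N_k$ observations.* The target sample carries no information about it. Condition on the parameters of the other blocks and on all biomarkers and treatments.

Consider a cell of block $k$ with $M$ vaccinated participants. Relative to $\gamma=0$, the likelihood ratio of their outcomes is $\prod_{i\le M}(1+\gamma X_i)$. Under that reference law, the $X_i$ are independent and centered, with $\mathbb EX_i^2\le C\delta_k^2$. Products over distinct subsets are orthogonal. The squared $L^2$ distance between the two mixture likelihood ratios is therefore at most
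$$\sum_{l\ge K}4K^{2l}\frac{(CM\delta_k^2)^l}{l!}.$$
The total variation distance for this cell is thus at most $C(M\delta_k^2)^{K/2}$, where $C$ now depends on $K$. This follows from the display when $M\delta_k^2\le1$ and is trivial otherwise.

The count $M$ is binomial with mean at most $\delta_k^{-2+\epsilon}$, so $\mathbb E(M\delta_k^2)^{K/2}\le C\delta_k^{\epsilon K/2}$. The cells are conditionally independent under each value of $z_k$. Summing over cells and averaging over the design bounds the total variation distance between the two data laws by
$$C\delta_k^{-\rho+\epsilon K/2}\to0,$$
uniformly in the parameters of the other blocks.

*Conclusion.* Fix the other blocks. By (11), the prior means of $\phi(\mu)$ under $z_k=0$ and $z_k=1$ differ by $c_1\delta_k^{1+\alpha_1}$ for a constant $c_1>0$. Since $J_k\to\infty$, Chebyshev's inequality puts $\phi(\mu)$ within a quarter of this gap of its mean, with probability tending to one.

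An estimator with error below a quarter of the gap would then reveal $z_k$. Under the joint law of parameters and data, it follows that
$$\Pr\{|\tilde\phi_{N_k}-\phi(\mu)|\ge c_1\delta_k^{1+\alpha_1}/4\}\ge1/2-o(1).$$
By the reverse Fatou lemma, the limit superior of this probability is at least $1/2$ for some fixed choice of all the cell parameters. Finally, (10) gives $N_k^{\zeta/2}\delta_k^{1+\alpha_1}\to\infty$, which proves (ii). ∎
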